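\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pout}{P^n_{out,i}(x)}

\begin{document}
\title{Exact Outage Asymptotics and Optimal Scheduling for Age-of-Information in Periodic Multi-Source Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study outages of the age of information (AoI) when $n$ sources are sampled together every $nb$ time units and share one transmitter. Transmission times are i.i.d., light-tailed, and either non-lattice or integer valued. For round robin scheduling, Lin, Huang, and Hsu analyzed the probability that the peak AoI reaches $nx$. They obtained its decay rate for the first-come-first-serve (FCFS) queue, and only an upper bound for the single packet queue. For thresholds in the Cram\'er range, we determine the steady-state probability up to a factor $1+o(1)$ for both disciplines. The FCFS result assumes stability. The single packet result holds at any load, provided that a transmission time can fall on either side of $b$, and it supplies the missing lower bound. We then count outages per sampling period and minimize over all causal policies that do not abort transmissions. In the same range of thresholds, we find the minimum up to an exponentially small relative error. Round robin attains it when the mean transmission time is below $b$. Otherwise, round robin loses an explicit constant factor, which is recovered by capping the number of transmissions in each period.
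\end{abstract}

\section{Introduction}
The age of information (AoI) is the time since the freshest delivered update was generated \cite{Kaul,Yates}. An application with a freshness requirement needs to know how often the AoI reaches a threshold. For a single periodic source, this outage probability was studied in \cite{Seo,Champati}.

Lin, Huang, and Hsu \cite{LHH22} considered $n$ sources that are sampled simultaneously and served by round robin. For the first-come-first-serve (FCFS) queue, they gave upper and lower bounds with a common exponent. For the single packet queue, they gave an upper bound and left a matching lower bound open. The subsequent paper \cite{LHH23} allows different sampling periods. There, the FCFS bounds have different exponents in general, and the single packet queue again has only an upper bound. Upper bounds for randomized scheduling appear in \cite{LLHH25}. These works do not identify the factor in front of the exponential, nor do they show whether another policy could do better.

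Optimality results are available in related settings. For synchronized arrivals, a preemptive maximum-age-first policy is optimal when transmission times are exponential, and a non-preemptive policy is near optimal when they are new-better-than-used \cite{SUK,SK}. Over erasure channels, serving the oldest source gives the best exponent as the threshold grows \cite{SSJ}. It is also known that waiting can reduce the AoI \cite{Wait}.

In this work, we keep the model of \cite{LHH22}, with light-tailed transmission times of mean $\mu$. For thresholds in the Cram\'er range, specified in each theorem, we prove the following.
\begin{enumerate}
\item For a stable FCFS queue, the outage probability is asymptotic to a sum of at most two explicit terms (Theorem~\ref{thm:fcfs}). The argument also gives exact asymptotics for the FCFS system with different periods in \cite{LHH23} (Corollary~\ref{cor:grr}).
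\item For the single packet queue, suppose that a transmission time can fall on either side of $b$. Then all sources have the same steady-state outage probability. It is asymptotic to an explicit constant times $n^{-3/2}e^{-nI(x-b)}$, where $I$ is the Cram\'er rate function (Theorem~\ref{thm:spq}). The constant has three different forms, for $\mu<b$, $\mu=b$, and $\mu>b$. Thus the upper bound of \cite{LHH22} has the right exponent but is too large by a factor of order $n^{3/2}$.
\item When outages are counted per sampling period, we give a lower bound for every causal policy that does not abort transmissions (Theorem~\ref{thm:converse}). Round robin with a cap on the transmissions per period meets it, at any load, with exponentially small relative error (Theorem~\ref{thm:opt}).
\end{enumerate}

Our tools are the theorem of Bahadur and Rao \cite{BR} and renewal theory. Applying the former at the dominant time scale of a queue with many sources is an idea found in \cite{LM}. The counting argument behind Theorem~\ref{thm:converse} is in the spirit of the sample-path comparisons of \cite{SUK}. For the single packet queue, the key step is to observe the system at the sampling instants. The idle times and discarded packets, which obstruct the analysis in \cite{LHH22}, are then summarized by one residual transmission time.

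Section~\ref{sec:model} sets up the problem. Sections~\ref{sec:fcfs} and~\ref{sec:spq} treat the two disciplines, and Section~\ref{sec:opt} treats general policies. Section~\ref{sec:disc} compares the results, and Section~\ref{sec:conc} concludes.

\subsection{Notation}
We write $(u)^+=\max\{u,0\}$, and $f_n\sim g_n$ if $f_n/g_n\to1$. Positive constants $c$ and $C$ may change from line to line. They do not depend on $n$ or on the time index, and bounds containing them are asserted for all large $n$.

\section{System Model and Problem Formulation}\label{sec:model}
\subsection{Network Model}
Let $T=nb$. At time $mT$, $m=0,1,\dots$, each of the $n$ sources delivers a new packet to a base station (BS), which is initially empty. We call $[mT,(m+1)T)$ \emph{period $m$}. The BS transmits one packet at a time and never aborts a transmission. In order of their start, the transmissions last $V_1,V_2,\dots$, which are i.i.d.\ copies of a non-constant variable $V\ge0$ with mean $\mu$. We put $Z_j=V_1+\dots+V_j$ and $Z_0=0$.

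Under FCFS, every packet is kept and each source's packets are sent in order. Under the single packet queue, a new packet replaces the waiting packet of its source. \emph{Round robin} visits the sources in the cyclic order $1,\dots,n$ and waits whenever the next source has no packet. A packet that arrives at time $mT$ may be sent at that time.

Let $\Lambda(\eta)=\log\E e^{\eta V}$. We assume throughout that $\bar\theta=\sup\{\eta:\Lambda(\eta)<\infty\}$ is positive, and that one of the following holds.
\begin{itemize}
\item[(N)] $V$ is not supported on any arithmetic progression.
\item[(L)] $V$ is integer valued and is not supported on a progression of step larger than one. In this case, $n$ runs over values for which $nb$ and the threshold $nx$ are integers.
\end{itemize}
Define
\[
I(a)=\sup_{0\le\eta<\bar\theta}\{\eta a-\Lambda(\eta)\},\qquad
\bar a=\sup_{0<\eta<\bar\theta}\Lambda'(\eta).
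\]
We call $(\mu,\bar a)$ the \emph{Cram\'er range}. It is $(\mu,\infty)$ for the Poisson, geometric, and gamma distributions. For $a$ in this range, let $\theta_a$ solve $\Lambda'(\theta_a)=a$, and set
\[
\Psi(j,a)=\frac{e^{-jI(a)}}{h(\theta_a)\sqrt{2\pi j\Lambda''(\theta_a)}},
\]
where $h(\eta)=\eta$ under (N) and $h(\eta)=1-e^{-\eta}$ under (L). The Bahadur--Rao theorem \cite{BR}, in the uniform form of Petrov \cite{Petrov}, states that
\begin{equation}\label{eq:BR}
\Pr(Z_j\ge ja)\sim\Psi(j,a),\qquad j\to\infty,
\end{equation}
uniformly for $a$ in compact subsets of $(\mu,\bar a)$, with $ja$ an integer under (L). We also use Cram\'er's theorem \cite{DZ}: $j^{-1}\log\Pr(Z_j\ge ja)\to-I(a)$ for every $a$.

\subsection{Age of Information and Problem Formulation}
Let $S_i(k)$ and $D_i(k)$ be the generation and delivery times of the $k$-th update of source $i$. Its peak age is $A_i(k)=D_i(k)-S_i(k-1)$. We fix $x>b$ and write
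\[
y=x-b.
\]

\begin{definition}[Outage probability \cite{LHH22}]
\[
\Pout=\lim_{k\to\infty}\Pr(A_i(k)\ge nx).
\]
\end{definition}

This quantity is not suited to comparing arbitrary policies, since a policy that neglects a source for a very long time is charged only one outage. For that purpose, we charge every period.

\begin{definition}[Outage per period]\label{def:Q}
A source \emph{misses batch $m$} if none of its packets generated at or after $mT$ is delivered strictly before $mT+ny$. For a policy $\pi$, let $Q_m^\pi$ be the expected fraction of sources that miss batch $m$. Put $Q_n^*=\inf_\pi\limsup_{m\to\infty}Q_m^\pi$.
\end{definition}

A miss means that the AoI reaches $nx$ by the end of the interval $[mT,mT+ny)$, measured just before its endpoint. Under FCFS round robin, $\lim_mQ_m^\pi$ is the average of $\Pout$ over the sources.

The infimum is over all causal policies. They may randomize, idle, and store, discard, or resend packets. The start time and content of transmission $j$ depend only on $V_1,\dots,V_{j-1}$ and on independent randomness.

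Let $\mathcal F_m$ be generated by this randomness and the durations of the transmissions that start before $mT$. Let $Z_j^{(m)}$ be the total duration of the first $j$ transmissions that start at or after $mT$, using the unused $V$'s if the policy stops. The number of starts before $mT$ is a finite stopping time. Hence
\begin{equation}\label{eq:indep}
(Z_j^{(m)})_{j\ge0}\text{ is a copy of }(Z_j)_{j\ge0}\text{ independent of }\mathcal F_m.
\end{equation}

\section{FCFS Queue}\label{sec:fcfs}
We first write the outage event as a union over the number of backlogged rounds. We then show that only the dominant terms matter and that they are asymptotically disjoint.

\subsection{Age analysis under FCFS queue}
\begin{lemma}\label{lem:fcfs}
Let $N_\ell=\ell n+i$ and $E_\ell=\{Z_{N_\ell}\ge n(y+\ell b)\}$. Under FCFS round robin, $\Pout=\Pr(\bigcup_{\ell\ge0}E_\ell)$.
\end{lemma}
\begin{IEEEproof}
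This is the Lindley representation of \cite[Lemma~1]{LHH22}. Reading the transmission times backwards from the tagged packet shows that $A_i(k)$ has the law of $T+\max_{0\le\ell<k}(Z_{N_\ell}-\ell T)$. The corresponding events increase with $k$.
\end{IEEEproof}

\subsection{Outage analysis under FCFS queue}
We state the next lemma for general counts $N_\ell$, so that it also covers \cite{LHH23}. Suppose that $1\le N_0<N_1<\cdots$ are integers depending on $n$, and that
\begin{equation}\label{eq:counts}
\begin{gathered}
N_\ell/n\to t_\ell,\qquad t_0<t_1<\cdots,\\
N_\ell\le n(\beta\ell+\beta'),\qquad \beta\mu<b,
\end{gathered}
\end{equation}
for constants $\beta,\beta'>0$. Define $E_\ell$ as above, and let
\[
J_\ell=\sup_{0\le\eta<\bar\theta}\{\eta(y+\ell b)-t_\ell\Lambda(\eta)\}.
\]
Let $J=\inf_\ell J_\ell$ and $\mathcal M=\{\ell:J_\ell=J\}$. The Cram\'er range condition for this problem is
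\begin{equation}\label{eq:range}
t_\ell>0\ \text{ and }\ a_\ell:=\frac{y+\ell b}{t_\ell}\in(\mu,\bar a)\quad\text{for all }\ell\in\mathcal M.
\end{equation}

\begin{lemma}\label{lem:union}
Assume \eqref{eq:counts}.

(a) We have $J_\ell\to\infty$. For every index set $\mathcal S$,
\[
\limsup_{n\to\infty}\frac1n\log\sum_{\ell\in\mathcal S}\Pr(E_\ell)\le-\inf_{\ell\in\mathcal S}J_\ell.
\]

(b) If \eqref{eq:range} holds, then $a_\ell>a_{\ell'}$ for all $\ell<\ell'$ in $\mathcal M$, and
\begin{align}
\Pr\Big(\bigcup_{\ell\ge0}E_\ell\Big)&=(1+O(e^{-cn}))\sum_{\ell\in\mathcal M}\Pr(E_\ell)\nonumber\\
&\sim\sum_{\ell\in\mathcal M}\Psi\Big(N_\ell,\frac{n(y+\ell b)}{N_\ell}\Big).\label{eq:fcfs}
\end{align}
\end{lemma}
\begin{IEEEproof}
A Chernoff bound with two parameters controls the pairwise intersections. See Appendix~\ref{app:union}.
\end{IEEEproof}

\begin{theorem}\label{thm:fcfs}
Let $\mu<b$ and $i/n\to\alpha\in[0,1]$. Put $N_\ell=\ell n+i$ and $t_\ell=\ell+\alpha$, and assume \eqref{eq:range}. Under FCFS round robin, $\Pout$ is given by \eqref{eq:fcfs}. The set $\mathcal M$ consists of one integer or of two consecutive integers.
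\end{theorem}
\begin{IEEEproof}
Condition \eqref{eq:counts} holds with $\beta=\beta'=1$, so Lemmas~\ref{lem:fcfs} and~\ref{lem:union} give the formula. Suppose that $\ell<\ell'$ both lie in $\mathcal M$. Since $a_\ell=b+(y-\alpha b)/t_\ell$ and $a_\ell>a_{\ell'}$, we have $y>\alpha b$. On $[t_\ell,t_{\ell'}]$, the function $t\mapsto tI(b+(y-\alpha b)/t)$ has second derivative $(y-\alpha b)^2I''/t^3>0$. An integer strictly between $\ell$ and $\ell'$ would therefore give a value below $J$. Hence $\ell'=\ell+1$.
\end{IEEEproof}

If $\bar a=\infty$ and $\alpha>0$, condition \eqref{eq:range} says simply that $x>b+\alpha\mu$. The exponent $J$ is that of \cite[Corollary~1]{LHH22}, with $r=\ell+1$ and two adjustments. The coefficient $r+1-\alpha_i$ printed there should be $r-1+\alpha_i$, and the supremum should not be restricted to $\Lambda(\theta)<\theta b$.

In \cite{LHH23}, group $g$ has $\alpha_gn$ sources with period $d_gT$, where $d_1=1$ and $\alpha_1>0$. Round $r$ serves, in a fixed order, the groups for which $d_g$ divides $r$.

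\begin{corollary}\label{cor:grr}
Consider that system under FCFS, with $\mu\sum_g\alpha_g/d_g<b$. Fix a source in group $g$, and a residue class of rounds modulo $\mathrm{lcm}(d_1,d_2,\dots)$ in which it is served. Let $N_0$ be its position in such a round, and let $N_\ell-N_0$ count the packets in the $\ell$ preceding rounds. Replace $y$ by $x-d_gb>0$. If $N_0/n$ converges and \eqref{eq:range} holds, then the limiting outage probability along this class is given by \eqref{eq:fcfs}.
\end{corollary}
\begin{IEEEproof}
Iterating the Lindley recursion of \cite[Lemma~1]{LHH23} shows that the peak age has the law of $d_gT+\max_\ell(Z_{N_\ell}-\ell T)$, with the maximum taken over the rounds so far. Condition \eqref{eq:counts} holds with $\beta=\sum_g\alpha_g/d_g$ and $\beta'=2$. Now apply Lemma~\ref{lem:union}.
\end{IEEEproof}

\section{Single Packet Queue}\label{sec:spq}
We derive an exact formula for the outage probability and then evaluate it for large $n$.

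\subsection{Age analysis under single packet queue}
The following family of policies will also be used in Section~\ref{sec:opt}.

\begin{definition}[Capped round robin]
For an integer $1\le\kappa\le n$, the BS runs round robin with single packet queues but starts at most $\kappa$ transmissions in each period. The cyclic order continues from one period to the next.
\end{definition}

All queues are full at the beginning of a period. Thus the first $n$ visits in a period find a packet, and the next visit would not. Ordinary round robin is therefore the case $\kappa=n$.

Let $K_m$ be the number of transmissions that start in period $m$. Let $R_m$ be the time still needed at $mT$ to finish an earlier transmission, with $R_m=0$ if there is none. Put $\nu(t)=\min\{j\ge0:Z_j\ge t\}$, and define $\nu^{(m)}$ in the same way from $Z^{(m)}$.

\begin{lemma}\label{lem:period}
Under capped round robin,
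\begin{equation}\label{eq:rec}
\begin{aligned}
K_m&=\min\{\kappa,\nu^{(m)}(T-R_m)\},\\
R_{m+1}&=(R_m+Z^{(m)}_{K_m}-T)^+.
\end{aligned}
\end{equation}
If $\kappa=n$, then for $j\le n$ the $j$-th transmission starting at or after $mT$ ends at $mT+R_m+Z_j^{(m)}$. Moreover, suppose that a transmission starts in period $m$ and is followed by exactly $d$ further starts in that period. Then the next peak age of its source is
\begin{equation}\label{eq:peak}
T+R_{m+1}+Z^{(m+1)}_{n-d}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
From time $mT+R_m$, the BS transmits without a gap until it has made $\kappa$ starts or the period has ended. This gives \eqref{eq:rec}. If $\kappa=n$, a gap can only follow $n$ starts within one period, so no gap separates the first $n$ starts at or after $mT$. Finally, the transmission in question carries a packet generated at $mT$. Its source is served again $n$ transmissions later, which is the $(n-d)$-th start at or after $(m+1)T$.
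\end{IEEEproof}

For $0\le k\le n$ and $u\ge0$, define
\begin{equation}\label{eq:GL}
\begin{aligned}
G_n(k,u)&=\sum_{d=0}^{k-1}\Pr(u+Z_{n-d}\ge ny),\\
L_n&=\frac{G_n(n,0)}n=\frac1n\sum_{j=1}^n\Pr(Z_j\ge ny).
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:exact}
Let $\kappa=n$, $\Pr(V<b)>0$, and $\Pr(V>b)>0$. There is an $n_0$, depending only on $b$ and the law of $V$, such that the following holds for $n\ge n_0$. The pair $(K_m,R_{m+1})$ converges in total variation to a pair $(K,R)$ as $m\to\infty$. For every source $i$, the limit $\Pout$ exists and
\begin{equation}\label{eq:exact}
\Pout=\frac{\E\,G_n(K,R)}{\E K}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
A period with fewer than $n$ starts rotates the order of service. We show that the system can regenerate after $n$ or after $2n-1$ transmissions. These numbers are coprime, so the identity of the source is eventually forgotten. Appendix~\ref{app:exact} gives the details.
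\end{IEEEproof}

\subsection{Asymptotic scaling under single packet queue}
For $y\in(\mu,\bar a)$, write $\theta=\theta_y$, $p_n=\Pr(Z_n\ge ny)$, and $\rho=\min\{1,b/\mu\}$. Define
\[
\phi=\frac{e^{\Lambda(\theta)}-1}{\mu\theta}\ \text{ under (N)},\quad
\phi=\frac{e^{\Lambda(\theta)}-1}{\mu(e^\theta-1)}\ \text{ under (L)},
\]
and
\[
\chi=\begin{cases}1,&\mu<b,\\(1+\phi)/2,&\mu=b,\\ \phi,&\mu>b.\end{cases}
\]
We have $\phi>1$ unless $V\in\{0,1\}$ almost surely, in which case $\phi=1$. The next two lemmas are proved in Appendix~\ref{app:est}.

\begin{lemma}\label{lem:G}
Let $y\in(\mu,\bar a)$. Then $G_n(k,u)\le Cp_ne^{\theta u}$ for all $k\le n$ and $u\ge0$. Also,
\[
\frac{G_n(k,u)}{p_n}\to\frac{e^{\theta u}}{1-e^{-\Lambda(\theta)}}\quad\text{as }k,n\to\infty,
\]
uniformly for bounded $u$, with $u$ an integer under (L). In particular,
\begin{equation}\label{eq:L}
L_n\sim\frac{n^{-3/2}e^{-nI(y)}}{(1-e^{-\Lambda(\theta)})\,h(\theta)\sqrt{2\pi\Lambda''(\theta)}}.
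\end{equation}
\end{lemma}

\begin{lemma}\label{lem:R}
Under capped round robin, the following hold uniformly in $m\ge0$.

(a) For each $0<\eta<\bar\theta$, $\E e^{\eta R_m}$ is bounded in $n$ and $\kappa$.

(b) If $\delta=T-\kappa\mu>0$, then $K_m=\kappa$ and $R_{m+1}=0$ with probability at least $1-Ce^{-c\delta^2/n}$. If also $y\in(\mu,\bar a)$, then
\begin{equation}\label{eq:small}
\E\,G_n(n,R_m)\le(1+Ce^{-c\delta^2/n})\,nL_n.
\end{equation}

(c) If $\kappa=n$ and $y\in(\mu,\bar a)$, then as $n\to\infty$, $K_m/n\to\rho$ in probability and $\E e^{\theta R_{m+1}}\to\chi$.
\end{lemma}

\begin{theorem}\label{thm:spq}
Consider round robin with single packet queues. Suppose that $\Pr(V<b)>0$ and $\Pr(V>b)>0$, and let $i$ be any source.

(a) For every $x>b$ and $n\ge n_0$,
\[
\frac1n\Pr(Z_n\ge ny)\le\Pout\le\Pr(Z_{n+1}\ge ny).
\]
Consequently, $n^{-1}\log\Pout\to-I(x-b)$.

(b) If $y\in(\mu,\bar a)$, then
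\[
\Pout\sim\frac\chi\rho\,L_n,
\]
where $L_n$ satisfies \eqref{eq:L}. If also $\mu<b$, then $\Pout=(1+O(e^{-cn}))L_n$.
\end{theorem}
\begin{IEEEproof}
(a) In \eqref{eq:exact}, we have $G_n(K,R)\ge\Pr(Z_n\ge ny)\mathbf 1_{\{K\ge1\}}$ and $K\le n\mathbf 1_{\{K\ge1\}}$. This gives the lower bound.

The upper bound is the one underlying \cite[Theorem~3]{LHH22}. In \eqref{eq:peak}, $R_{m+1}$ is at most the duration of the last transmission started in period $m$. Thus the peak age at transmission $j+n$ is at most $T+V_j+\dots+V_{j+n}$. Cram\'er's theorem and the Chernoff bound now give the decay rate.

(b) The conclusions of Lemma~\ref{lem:R} are uniform in $m$, so they pass to $(K,R)$. In particular, $R$ is tight, $K/n\to\rho$ in probability, and $\E K\sim\rho n$. By Lemma~\ref{lem:G},
\[
\frac{G_n(K,R)}{p_n}-\frac{e^{\theta R}}{1-e^{-\Lambda(\theta)}}\to0
\]
in probability. This difference is bounded in absolute value by $Ce^{\theta R}$, which is uniformly integrable by Lemma~\ref{lem:R}(a) with $\eta>\theta$. Therefore $\E G_n(K,R)\sim\chi nL_n$, and \eqref{eq:exact} gives the first claim.

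If $\mu<b$, Lemma~\ref{lem:R}(b) applies with $\delta=n(b-\mu)$ and gives $\Pr(K=n)\ge1-Ce^{-cn}$. The second claim follows from \eqref{eq:small} and
\[
\Pr(K=n)\,nL_n\le\E G_n(K,R)\le\E G_n(n,R).
\]
\end{IEEEproof}

\begin{remark}
The condition $\Pr(V>b)>0$ is needed. If $V\le b$ almost surely, no packet is ever replaced and $\Pout=\Pr(Z_i\ge ny)$, which depends on $i$. The condition $\Pr(V<b)>0$ is automatic when $\mu\le b$. The order of limits also matters. When $\mu<b$, the order of service rotates with probability $O(e^{-cn})$ per period. The equality among sources is thus a steady-state property, and it should not be expected over short horizons.
\end{remark}

\section{Optimal Scheduling}\label{sec:opt}
We now turn to the outage per period of Definition~\ref{def:Q}. The results of this section hold uniformly in time and do not need the two support conditions of Theorem~\ref{thm:spq}.

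\subsection{Lower bound for all policies}
\begin{theorem}\label{thm:converse}
For every causal policy $\pi$, every $x>b$, and all $n$ and $m$, we have $Q_m^\pi\ge L_n$.
\end{theorem}
\begin{IEEEproof}
Each source that does not miss batch $m$ needs its own transmission, which starts at or after $mT$ and ends before $mT+ny$. The $j$-th transmission starting at or after $mT$ cannot end before $mT+Z_j^{(m)}$. Hence at least $\sum_{j=1}^n\mathbf 1\{Z_j^{(m)}\ge ny\}$ sources miss the batch. Take expectations and use \eqref{eq:indep}.
\end{IEEEproof}

\subsection{Outage analysis under capped round robin}
When $\mu>b$, round robin is usually in the middle of sending an old packet when a new batch arrives. This residual is the origin of the factor $\phi$. A cap slightly below $nb/\mu$ lets the BS finish early in a typical period. During the unusually slow periods that cause an outage, the cap is rarely reached, so it costs almost nothing.

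\begin{theorem}\label{thm:opt}
Let $y\in(\mu,\bar a)$, and let $b>0$ be arbitrary.

(a) If $\mu<b$, take $\kappa=n$. If $\mu\ge b$, take $\kappa=\lfloor\gamma n\rfloor$ with any fixed
\[
\frac{b\theta}{\Lambda(\theta)}<\gamma<\frac b\mu.
\]
Then capped round robin satisfies $Q_m^\pi\le(1+Ce^{-cn})L_n$ for all $m$. Consequently,
\[
Q_n^*=(1+O(e^{-cn}))\,\frac1n\sum_{j=1}^n\Pr\big(Z_j\ge n(x-b)\big).
\]

(b) The cap $\kappa=\min\{n,\lfloor nb/\mu-n^{2/3}\rfloor\}$, which does not depend on $x$, gives $Q_m^\pi\le(1+Ce^{-cn^{1/3}})L_n$ for all $m$.

(c) Ordinary round robin with single packet queues satisfies $Q_m^\pi\sim\chi Q_n^*$, uniformly in $m\ge1$.
\end{theorem}
\begin{IEEEproof}
The interval for $\gamma$ is nonempty because $\Lambda(\theta)>\mu\theta$. Lemma~\ref{lem:R} controls the residual, and an exponential martingale controls the idle time caused by the cap. The complete argument is in Appendix~\ref{app:opt}.
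\end{IEEEproof}

\begin{remark}
The gain is also present when outages are counted per update. Suppose that the peak age following a transmission of period $m$ reaches $nx$. Then its source misses batch $m+1$, so the expected number of such peaks is at most $nQ^\pi_{m+1}$. With the cap in (b), Lemma~\ref{lem:R}(b) gives $\E K_m\sim\rho n$. The ratio of expected outages to expected updates is thus at most $(1+o(1))L_n/\rho$, compared with $\chi L_n/\rho$ in Theorem~\ref{thm:spq}.
\end{remark}

\section{Discussion and Numerical Results}\label{sec:disc}
The comparison in \cite{LHH22} favors the single packet queue over FCFS. The exact asymptotics show that the answer depends on the source. We write $P_i^{\rm F}$ and $P^{\rm S}$ for the outage probabilities of round robin under the two disciplines.

\begin{corollary}\label{cor:compare}
Let $\mu<b$, $\Pr(V>b)>0$, and $y\in(\mu,\bar a)$.

(a) Suppose that $I(y)<2I(x/2)$, which holds whenever $x\le2b$. Then
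\[
P_n^{\rm F}\sim n(1-e^{-\Lambda(\theta)})P^{\rm S},\qquad\frac1n\sum_{i=1}^nP_i^{\rm F}\sim P^{\rm S}.
\]
If $i/n\to\alpha<1$, then $P_i^{\rm F}/P^{\rm S}$ decays exponentially.

(b) If $I(y)>2I(x/2)$, then $P_n^{\rm F}/P^{\rm S}$ grows exponentially.
\end{corollary}
\begin{IEEEproof}
For $\alpha=1$, we have $J_0=I(y)$ and $J_1=2I(x/2)$. If $x\le2b$, then $x/2\ge y$, so $J_1\ge2J_0>J_0$. The sequence $J_\ell$ is convex, being a supremum of affine functions of $\ell$. In case (a), it follows that $J_\ell\ge J_1>J_0$ for $\ell\ge1$.

Theorem~\ref{thm:fcfs} now gives $P_n^{\rm F}\sim p_n$. By Lemma~\ref{lem:union}(a), the terms with $\ell\ge1$ are exponentially smaller than $L_n$ for $i=n$, and hence for every $i$. So the average of $P_i^{\rm F}$ is asymptotic to $L_n$. Lemma~\ref{lem:G} and Theorem~\ref{thm:spq} give the two displayed relations.

For $\alpha<1$, no $J_\ell$ is smaller than it is for $\alpha=1$, and $J_0\ge\theta y-\alpha\Lambda(\theta)>I(y)$. Apply Lemma~\ref{lem:union}(a) again. For (b), use $P_n^{\rm F}\ge\Pr(E_1)$ and Cram\'er's theorem.
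\end{IEEEproof}

In case (a), FCFS concentrates the outages on the last sources in the order. The single packet queue spreads asymptotically the same number of outages over all sources.

We next evaluate the formulas for the example of \cite{LHH22}, where $V$ is Poisson with mean $3$, $b=5$, and $x=10$. Here $\theta=\log(5/3)$, $\Lambda(\theta)=2$, $\Lambda''(\theta)=5$, and $I(5)\approx0.5541$. With the constants rounded,
\[
P_n^{\rm F}\sim0.446\,\frac{e^{-nI(5)}}{n^{1/2}},\qquad
P^{\rm S}\sim Q_n^*\sim0.516\,\frac{e^{-nI(5)}}{n^{3/2}}.
\]
The single packet bound of \cite{LHH22} is asymptotic to $e^2e^{-nI(5)}$, which is larger by a factor of about $14.3\,n^{3/2}$.

For an overloaded example, let $V$ be exponential with mean $\mu>b$, and let $x>b+\mu$. Then $\chi=(x-b)/\mu$. With $\mu=1$, $b=1/2$, and $x=5/2$, the cap asymptotically halves the outage per period.

\section{Conclusion}\label{sec:conc}
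For light-tailed transmission times and thresholds in the Cram\'er range, we have found the exact outage asymptotics of round robin under stable FCFS and, under two support conditions, for the single packet queue. We have also found the least outage per period among causal policies that do not abort transmissions, together with a simple policy that attains it asymptotically. Only the FCFS result has been extended to different sampling periods. The other two questions remain open in that setting.

\onecolumn
\appendices

\section{Proof of Lemma~\ref{lem:union}}\label{app:union}
\begin{IEEEproof}
(a) Since $\beta\mu<b$, we can choose $\eta\in(0,\bar\theta)$ with $\zeta=\eta b-\beta\Lambda(\eta)>0$. The Chernoff bound and \eqref{eq:counts} give
\[
\Pr(E_\ell)\le\exp\{-n(\eta y-\beta'\Lambda(\eta)+\ell\zeta)\},\qquad J_\ell\ge\eta y-\beta'\Lambda(\eta)+\ell\zeta.
\]
Thus $J_\ell\to\infty$. For any $M$, there is also an $\ell_1$ such that $\sum_{\ell\ge\ell_1}\Pr(E_\ell)\le Ce^{-nM}$. For each of the finitely many $\ell<\ell_1$, optimizing the Chernoff bound gives $\limsup_nn^{-1}\log\Pr(E_\ell)\le-J_\ell$. Letting $M\to\infty$ proves (a).

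(b) By (a) and \eqref{eq:range}, $\mathcal M$ is finite and nonempty, and $J=t_\ell I(a_\ell)\in(0,\infty)$ for $\ell\in\mathcal M$. For such $\ell$, \eqref{eq:BR} gives
\[
\Pr(E_\ell)\sim\Psi\big(N_\ell,n(y+\ell b)/N_\ell\big)=e^{-nJ+o(n)}.
\]
Since $\inf_{\ell\notin\mathcal M}J_\ell>J$, part (a) shows that the remaining terms have an exponentially smaller sum.

Now let $\ell<\ell'$ lie in $\mathcal M$. From $t_\ell<t_{\ell'}$ we get $I(a_\ell)>I(a_{\ell'})$, and hence $a_\ell>a_{\ell'}$. Put $\eta=\theta_{a_{\ell'}}$ and take $0<\epsilon<\bar\theta-\eta$. Markov's inequality applied to $\exp(\epsilon Z_{N_\ell}+\eta Z_{N_{\ell'}})$ yields
\begin{align*}
\Pr(E_\ell\cap E_{\ell'})
&\le\exp\{N_\ell\Lambda(\eta+\epsilon)+(N_{\ell'}-N_\ell)\Lambda(\eta)-n\epsilon(y+\ell b)-n\eta(y+\ell'b)\}\\
&=\exp\{-nJ-nt_\ell[\epsilon a_\ell-\Lambda(\eta+\epsilon)+\Lambda(\eta)]+o(n)\}.
\end{align*}
The bracket is positive for small $\epsilon$, because $\Lambda'(\eta)=a_{\ell'}<a_\ell$. Thus the intersections are exponentially smaller as well. The union bound and the Bonferroni inequality give \eqref{eq:fcfs}.
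\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:exact}}\label{app:exact}
\begin{IEEEproof}
Choose $0\le v_-<b<v_+\le w$ such that both $\{V\le v_-\}$ and $\{v_+\le V\le w\}$ have positive probability. Call a duration \emph{short} or \emph{long} in these two cases. Choose $n_0\ge2$ so that, for all $n\ge n_0$,
\begin{equation}\label{eq:n0}
w+nv_-<T\le(n-1)v_+.
\end{equation}
Call a transmission \emph{regenerative} if it is the first one in a period $m$ with $R_m=0$. Transmission $1$ is regenerative. Whether transmission $j$ is regenerative depends only on $V_1,\dots,V_{j-1}$. Recursion \eqref{eq:rec} does not involve the identities of the sources. Hence the regenerative transmissions split the process into i.i.d.\ cycles, each consisting of whole periods.

\emph{Cycles have finite mean.} Suppose that transmission $j$ starts in period $m$ and that $V_j,\dots,V_{j+2n-1}$ are short. At most $n$ of these transmissions start in period $m$, and $R_{m+1}\le v_-$. By \eqref{eq:n0}, $K_{m+1}=n$ and $R_{m+2}=0$. So one of the transmissions $j+1,\dots,j+2n$ is regenerative. The number $\tau$ of transmissions in a cycle therefore has a geometric tail. Every period either contains a start or is covered by a single transmission. The number $\tau'$ of periods in the first cycle is thus at most $\sum_{j\le\tau}(1+V_j/T)$, which has finite mean by Wald's identity.

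\emph{Cycles are aperiodic.} If the first $n$ durations are short, then $\tau=n$ and $\tau'=1$. We next show that a regeneration can occur after exactly $2n-1$ transmissions.

Take independent variables $X_1,\dots,X_{n-1}$ and $Y_1,\dots,Y_{n-1}$, distributed as $V$ conditioned to be short and long, respectively. Put $\Sigma_r=\sum_{s\le r}Y_s+\sum_{s>r}X_s$. By \eqref{eq:n0}, $\Sigma_0<T\le\Sigma_{n-1}$. So there is a deterministic $r\ge1$ for which $\Sigma_{r-1}<T\le\Sigma_r$ has positive probability. On this event, $\Sigma_r-Y_r\le\Sigma_{r-1}<T$. List the summands of $\Sigma_r$ with $Y_r$ last. The law of this list is absolutely continuous with respect to that of $(V_1,\dots,V_{n-1})$. Therefore
\[
\Pr(Z_{n-2}<T\le Z_{n-1},\ V_{n-1}\le w)>0.
\]
On the latter event, $K_0=n-1$ and $R_1\le w$. If the next $n$ durations are short, \eqref{eq:n0} gives $K_1=n$ and $R_2=0$, as required. The greatest common divisor of the support of $\tau$ divides both $n$ and $2n-1$, so it is one.

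\emph{Passing to the limit.} We use the following form of the renewal theorem \cite[Ch.~VI]{Asm}. If a discrete-time regenerative sequence has an aperiodic cycle length of finite mean, then its law converges in total variation to its mean occupation measure over a cycle, divided by the mean cycle length. Applied to periods, this gives the limit $(K,R)$, with
\[
\E f(K,R)=\frac1{\E\tau'}\,\E\sum_{m=0}^{\tau'-1}f(K_m,R_{m+1})
\]
for bounded measurable $f$.

Suppose that transmission $j$ starts in period $m$ and is followed by $d$ further starts in that period. Let $\xi_j$ be the value of $u\mapsto\Pr(u+Z_{n-d}\ge ny)$ at $u=R_{m+1}$. By \eqref{eq:peak} and \eqref{eq:indep}, $\E\xi_j$ is the probability that the peak age at transmission $j+n$ is at least $nx$. The variable $\xi_j$ is determined by the cycle containing $j$ and by the position of $j$ in it. The sum of the $\xi_j$ over period $m$ is $G_n(K_m,R_{m+1})$. Applying the renewal theorem to transmissions gives
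\[
\lim_{j\to\infty}\E\xi_j=\frac{\E\sum_{m<\tau'}G_n(K_m,R_{m+1})}{\E\sum_{m<\tau'}K_m}=\frac{\E G_n(K,R)}{\E K}.
\]
The $k$-th update of source $i$ is transmission $(k-1)n+i$. Hence every source has this same limit.
\end{IEEEproof}

\section{Proofs of Lemmas~\ref{lem:G} and~\ref{lem:R}}\label{app:est}
\begin{IEEEproof}[Proof of Lemma~\ref{lem:G}]
Tilt the law of each $V_j$ by $e^{\theta V_j-\Lambda(\theta)}$, and denote the tilted expectation by $\tilde\E$. By the Berry--Esseen theorem, the tilted probability that $Z_j$ lies in any given unit interval is at most $C/\sqrt j$. Summing over unit intervals gives, for all $j\ge1$ and all real $t$,
\[
\Pr(Z_j\ge t)=e^{j\Lambda(\theta)-\theta t}\,\tilde\E\big[e^{-\theta(Z_j-t)};Z_j\ge t\big]\le Cj^{-1/2}e^{j\Lambda(\theta)-\theta t}.
\]
By \eqref{eq:BR}, $p_n\ge cn^{-1/2}e^{-nI(y)}$. Also, $n/(n-d)\le d+1$ for $0\le d<n$. It follows that
\begin{equation}\label{eq:dom}
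\Pr(u+Z_{n-d}\ge ny)\le Cp_n\sqrt{d+1}\,e^{\theta u-d\Lambda(\theta)}.
\end{equation}
Since $\Lambda(\theta)>0$, summing over $d$ proves the first claim.

For fixed $d$ and bounded $u$, Taylor's formula with $I'(y)=\theta$ gives
\[
(n-d)\,I\Big(\frac{ny-u}{n-d}\Big)=nI(y)+d\Lambda(\theta)-\theta u+O(1/n).
\]
By the uniformity in \eqref{eq:BR}, $\Pr(u+Z_{n-d}\ge ny)/p_n\to e^{\theta u-d\Lambda(\theta)}$ uniformly for bounded $u$. The bound \eqref{eq:dom} allows us to sum over $d$, which proves the second claim. Taking $k=n$ and $u=0$ gives \eqref{eq:L}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:R}]
(a) Let $B_j$ be the start time of transmission $j$. It is independent of $V_j$, and $B_{j+1}\ge B_j+V_j$. The expected number of starts in any half-open unit interval is therefore at most $U=\sum_{j\ge0}\Pr(Z_j\le1)<\infty$. If $R_m>0$, then $R_m=B_j+V_j-mT$ for some $j$ with $B_j<mT$. Hence
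\[
\E e^{\eta R_m}\le1+e^{\Lambda(\eta)}\sum_j\E\big[e^{-\eta(mT-B_j)};B_j<mT\big]\le1+\frac{Ue^{\Lambda(\eta)}}{1-e^{-\eta}}.
\]

(b) Fix $s_0\in(0,\bar\theta)$ and $C_1$ such that $\Lambda(s)\le\mu s+C_1s^2$ on $[0,s_0]$. By (a) and \eqref{eq:indep}, for $s$ in this interval,
\[
\Pr(R_m+Z_\kappa^{(m)}\ge T)\le C\exp(-s\delta+C_1ns^2).
\]
Take $s=c_1\delta/n$ with $c_1=\min\{s_0/b,1/(2C_1)\}$. This is allowed because $\delta\le nb$, and it gives the bound $Ce^{-c\delta^2/n}$. Outside this event, \eqref{eq:rec} gives $K_m=\kappa$ and $R_{m+1}=0$.

For \eqref{eq:small}, take $\eta\in(\theta,\bar\theta)$. Lemma~\ref{lem:G}, H\"older's inequality, and (a) give
\[
\E G_n(n,R_m)\le nL_n+Cp_n\E[e^{\theta R_m};R_m>0]\le nL_n+Cp_n\Pr(R_m>0)^{1-\theta/\eta}.
\]
Now use $p_n\le nL_n$, the bound just proved, and $R_0=0$.

(c) By (a), the variables $R_m$ are tight, uniformly in $m$ and $n$. Since $\nu(t)/t\to1/\mu$ almost surely, \eqref{eq:rec} gives $K_m/n\to\rho$ in probability.

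Let $O(t)=Z_{\nu(t)}-t$ be the overshoot of level $t$. By the renewal theorem \cite[Ch.~V]{Asm}, $O(t)$ converges in law to a variable $O_\infty$ as $t\to\infty$. Under (N), $O_\infty$ has density $\Pr(V>u)/\mu$ on $u>0$. Under (L), along integer levels, it has mass $\Pr(V>u)/\mu$ at $u=0,1,\dots$. In both cases, direct integration or summation gives $\E e^{\theta O_\infty}=\phi$.

Condition on $R_m=r$, with $r$ in a bounded set, and put $t=T-r$. By \eqref{eq:rec}, $R_{m+1}$ has the law of $O(t)\mathbf 1\{Z_n\ge t\}$. By the central limit theorem, $\Pr(Z_n\ge t)\to q$, where $q=0$, $1/2$, or $1$ according as $\mu<b$, $\mu=b$, or $\mu>b$.

To separate the two factors, put $s=t-2n^{1/4}$. The Berry--Esseen theorem gives $\Pr(s\le Z_n<t)\to0$, so we may replace the indicator by $\mathbf 1\{\nu(s)\le n\}$. This indicator is determined by the walk up to time $\nu(s)$. With probability tending to one, $O(s)\le n^{1/4}$. On that event, given the walk up to $\nu(s)$, the variable $O(t)$ is the overshoot of an independent walk over the level $t-Z_{\nu(s)}\ge n^{1/4}$. This level is an integer under (L). Hence, for bounded continuous $f$,
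\[
\E[f(R_{m+1})\mid R_m=r]\to(1-q)f(0)+q\,\E f(O_\infty),
\]
uniformly for bounded $r$. Tightness removes the conditioning. Part (a) with $\eta>\theta$ provides uniform integrability, so we may take $f(u)=e^{\theta u}$. The limit is $1-q+q\phi=\chi$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:opt}}\label{app:opt}
\begin{IEEEproof}
The first $n$ transmissions starting at or after $mT$ serve distinct sources, and all carry packets generated at or after $mT$. The number of misses of batch $m$ is the number of these transmissions that end at or after $mT+ny$. If $\kappa=n$, Lemma~\ref{lem:period} therefore gives
\begin{equation}\label{eq:Qrr}
Q_m^\pi=\frac1n\E G_n(n,R_m).
\end{equation}
When $\mu<b$, the cap in both (a) and (b) is $n$ for large $n$. The claimed bounds then follow from \eqref{eq:small} with $\delta=n(b-\mu)$.

Now let $\mu\ge b$. Both caps satisfy $\lim_n\kappa/n>b\theta/\Lambda(\theta)$, so
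\[
\varepsilon:=e^{\theta T-\kappa\Lambda(\theta)}\le e^{-cn}.
\]
Fix the batch $m$, and shift the time and period indices so that it becomes batch $0$. After this shift, $R_0$ need not vanish, but it satisfies Lemma~\ref{lem:R}. Let $H_\ell=K_0+\dots+K_{\ell-1}$, with $H_0=0$. Say that period $\ell$ is \emph{paused} if $R_\ell+Z_\kappa^{(\ell)}<T$. The BS idles only at the end of paused periods.

\emph{A martingale estimate.} Define
\[
M_\ell=\exp\{\theta(\ell T+R_\ell)-H_\ell\Lambda(\theta)\}.
\]
If period $\ell$ is not paused, then $T+R_{\ell+1}=R_\ell+Z^{(\ell)}_{K_\ell}$, and so
\[
M_{\ell+1}/M_\ell=\exp\{\theta Z^{(\ell)}_{K_\ell}-K_\ell\Lambda(\theta)\}.
\]
Given $\mathcal F_\ell$, $K_\ell$ is a bounded stopping time for $Z^{(\ell)}$. The right-hand side thus has conditional mean one, when averaged over all outcomes. If period $\ell$ is paused, then $K_\ell=\kappa$ and $R_{\ell+1}=0$, so $M_{\ell+1}/M_\ell\le\varepsilon$. Combining the two cases gives $\E[M_{\ell+1}\mid\mathcal F_\ell]\le(1+\varepsilon)M_\ell$. Put $\ell_0=\lceil y/b\rceil$. By Lemma~\ref{lem:R}(a),
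\begin{equation}\label{eq:mart}
\E[M_{\ell+1};\ \ell\text{ is paused}]\le\varepsilon(1+\varepsilon)^\ell\,\E e^{\theta R_0}\le C\varepsilon,\qquad0\le\ell<\ell_0.
\end{equation}

\emph{The effect of pauses.} Let $\mathcal B$ be the event that some period $\ell<\ell_0$ is paused and has $H_{\ell+1}<n$.

Suppose that $\mathcal B$ does not occur and that $R_0+Z_j^{(0)}<ny$ for some $j\le n$. Then no pause precedes transmission $j$. Indeed, the first such pause would begin before $ny\le\ell_0T$ and after fewer than $n$ starts, which would imply $\mathcal B$. So transmission $j$ ends at $R_0+Z_j^{(0)}<ny$. Outside $\mathcal B$, the number of misses is therefore at most $\sum_{j=1}^n\mathbf 1\{R_0+Z_j^{(0)}\ge ny\}$.

On $\mathcal B$, take the largest $\ell$ that has the stated properties. The BS resumes at $(\ell+1)T$, with $n-H_{\ell+1}$ of the first $n$ transmissions still to be made. By the same argument and the maximality of $\ell$, nobody misses the batch unless
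\[
(\ell+1)T+Z^{(\ell+1)}_{n-H_{\ell+1}}\ge ny.
\]
For each fixed $\ell$, on the event that $\ell$ is paused and $H_{\ell+1}<n$, the conditional probability of this inequality given $\mathcal F_{\ell+1}$ is at most
\[
\exp\{\theta(\ell+1)T+(n-H_{\ell+1})\Lambda(\theta)-\theta ny\}=e^{-nI(y)}M_{\ell+1}.
\]
A union bound over $\ell<\ell_0$, together with \eqref{eq:mart}, shows that $\Pr(\mathcal B\text{ and some source misses})\le C\varepsilon e^{-nI(y)}$.

\emph{Conclusion.} Returning to the original indices, we have proved that
\[
Q_m^\pi\le\frac1n\E G_n(n,R_m)+C\varepsilon e^{-nI(y)}.
\]
By \eqref{eq:L}, the last term is at most $Ce^{-cn}L_n$. For the first term, apply \eqref{eq:small}. The cap in (a) has $\delta\ge n(b-\gamma\mu)$, and the cap in (b) has $\delta\ge\mu n^{2/3}$. This gives the two stated error bounds. The formula for $Q_n^*$ then follows from Theorem~\ref{thm:converse}.

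For (c), Lemma~\ref{lem:G} and Lemma~\ref{lem:R}(a),(c) give $\E G_n(n,R_m)\sim\chi nL_n$ uniformly in $m\ge1$, by the uniform integrability argument used in Theorem~\ref{thm:spq}(b). Combining this with \eqref{eq:Qrr} and $Q_n^*\sim L_n$ proves the claim.
\end{IEEEproof}

\end{document}
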